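# A Dichotomy for the Multiobjective Temporal Shortest Path Problem with Finite-Valued Isotonic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a temporal graph with $m$ arcs and $p$ objectives: the earliest arrival time and $p-1$ isotonic objectives that take at most $\kappa$ values each. A recent label correcting algorithm finds all nondominated images in this setting, but the known bound on its number of iterations is exponential in $p$. We determine for which objectives this exponential growth actually occurs.

We describe an objective by its *type*, which consists of its ordered set of values and a monoid of maps by which arcs may change these values. For every fixed finite type, exactly one of two alternatives holds. If the type contains one of two explicit patterns, called *traps*, then efficient paths with $2^{\Omega(p)}$ arcs are needed in graphs with $O(p)$ arcs, and deciding whether given bounds on the objectives can be met is PSPACE-complete. Otherwise, $m\cdot p^{O(1)}$ iterations always suffice, with constants depending only on $\kappa$, and the decision problem is in NP.

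## 1 Introduction

The number of iterations of a label correcting algorithm is governed by the number of arcs that an optimal path may need. For additive costs on a static graph without negative cycles, simple paths suffice, however many objectives are considered. This changes for more general objectives, since a cycle can then be useful for a while without being useful forever.

Marica, Thielen, and Wittmann [8] study this phenomenon for the single-source multiobjective temporal shortest path problem. Their first algorithm applies to *isotonic* objectives, for which appending a common arc never reverses the comparison of two paths. In general, it needs a maximum path length as part of its input. If objective $j$ takes at most $\kappa(j)$ values at each node, however, they show that $m\prod_j\kappa(j)$ iterations are enough [8, Section 5.1].

The product allows for the possibility that the objectives interact like the digits of a counter. For some objectives, such as monotone ones, this cannot happen. We therefore ask: *which finite-valued isotonic objectives can force exponentially long efficient paths when many of them are combined?*

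We answer this question for every fixed finite type of objective. The answer is given by two patterns, called traps, each consisting of one value and two maps (Section 2). In Section 3, we show that either trap allows $2k$ objectives to simulate a counter with $k$ bits. In Section 4, we prove the converse, which is our main result. If the objectives other than the arrival time have trap-free types with at most $\kappa$ values, then every path is weakly dominated by a path with at most $c\,m\,p^c$ arcs, where $c$ depends only on $\kappa$. In particular, no type has a growth rate strictly between polynomial and exponential. These bounds concern path lengths and iterations; the label sets may still be exponentially large in $p$.

The upper bound cannot be obtained by removing cycles. Example 7 gives trap-free objectives and an exponentially long path in which every removal of cycles worsens some objective. Our proof instead changes the multiplicities of a few cycles, possibly *increasing* them, so that most other cycles become dispensable. The main difficulty is to do this for all objectives at once.

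### 1.1 Related work

Bazgan et al. [2] give a label setting algorithm for temporal graphs with objectives that are both monotone and isotonic. Marica et al. [8] drop these assumptions. Besides the product bound, they prove that $m$ iterations suffice for additive objectives, for positive minimum waiting times, and in the absence of reachable zero-duration cycles. Bounded resources like the one in Example 6 also appear in multiweighted energy problems [3].

Meeting bounds in several finite-valued objectives is a form of the intersection problem for finite automata, which is PSPACE-complete [7]. The closest earlier results are algebraic. Fleischer and Kufleitner [4] show that the intersection problem for a variety of finite monoids is PSPACE-complete if the variety is not contained in $\mathbf{DS}$, and is in NP if it is contained in $\mathbf{DO}$. Steindl [12] proves PSPACE-completeness of membership problems in powers of certain fixed semigroups. Both encode a bit by two letters that must alternate, and we use this idea in Section 3.

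These hardness results prescribe values exactly, whereas dominance permits any improvement. The distinction matters: Example 6 gives a monoid that is hard in their sense and lies on either side of our dichotomy, depending on the direction of optimization.

Short witnesses for the intersection problem are known for partially ordered automata, where they are obtained by deleting letters [9]. See also [10] for order-preserving weakly acyclic automata and [1] for classes of star-free languages. Our upper bound uses Simon's factorization forest theorem [11] and Haxell's theorem on independent transversals [5].

## 2 Preliminaries

We use the model of [8]. We write $[k]=\{1,\dots,k\}$ and let $\mathbb N$ include $0$.

**Definition 1.** A *temporal graph* $G=(V,R)$ is a finite directed graph with $m=|R|$ arcs, possibly including loops and parallel arcs. Each arc $r$ has a start time $\tau(r)\in\mathbb Q_{\ge0}$ and a traversal time $\lambda(r)\in\mathbb Q_{\ge0}$. A *(temporal) path* $P$ is a walk whose arcs $r_1,\dots,r_k$ satisfy $\tau(r_i)+\lambda(r_i)\le\tau(r_{i+1})$. Its *length* is $|P|=k$. A *zero-duration cycle* is a nonempty closed path whose arcs have traversal time zero and a common start time.

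**Definition 2.** An *objective* consists of a totally ordered set $M$, an associative operator $\oplus$ on $M$ with a left-neutral element $\overline0$, and a function $f:R\to M$. The value of a path is $f(P)=\overline0\oplus f(r_1)\oplus\dots\oplus f(r_k)$. The objective is *isotonic* if $x\le x'$ implies $x\oplus y\le x'\oplus y$ for all $y\in M$.

All objectives are minimized, since maximization amounts to reversing the order. An instance of the *single-source multiobjective temporal shortest path problem* (SSMTSPP) consists of $G$, a start node $s$, and $p$ objectives. The first is the arrival time, that is, the maximum of $\tau+\lambda$ over the arcs of the path.

The *image* of a path is its vector of objective values. An $s$-$v$-path *weakly dominates* another if its image is componentwise no larger. The minimal images of $s$-$v$-paths are *nondominated*, and the paths attaining them are *efficient*. The task is to find, for each $v$, all nondominated images with one efficient path for each. The improving cycles of [8] do not occur here, as all our objectives take finitely many values on paths from $s$.

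For isotonic objectives and a given $K$, Algorithm 1 of [8] performs at most $K+1$ iterations and returns the minimal images among the $s$-$v$-paths of length at most $K$ [8, Theorem 18]. It therefore solves the SSMTSPP whenever every path from $s$ is weakly dominated by one of length at most $K$.

### 2.1 Types and Traps

**Definition 3.** A *type* $(X,\mathcal T)$ consists of a finite, nonempty, totally ordered set $X$ and a set $\mathcal T$ of order-preserving maps $X\to X$ that contains the identity and is closed under composition. An isotonic objective *has type* $(X,\mathcal T)$ if $X$ is an ordered subset of $M$ and there are maps $t_r\in\mathcal T$, $r\in R$, such that every nonempty path $P$ from $s$ satisfies

1. $f(P)\in X$, and
2. $f(P)\oplus f(r)=f(P)\,t_r$ whenever $P$ can be extended by $r$.

Maps act on the right, so $xab$ is obtained from $x$ by applying first $a$ and then $b$. We write $\langle a,b\rangle$ for the set of all products of $a$ and $b$, including the identity. We write $a\preceq b$ if $xa\le xb$ for all $x\in X$. Since all maps preserve the order, $a\preceq b$ and $a'\preceq b'$ imply $aa'\preceq bb'$.

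An isotonic objective with finite $M$ has a *natural type*: $X=M$, and $\mathcal T$ consists of the identity and the maps $x\mapsto x\oplus y$. Conversely, every type is realized by isotonic objectives.

**Lemma 4.** *Let $(X,\mathcal T)$ be a type, and suppose that $s$ has no ingoing arc and exactly one outgoing arc $r_0$. For any $x_0\in X$ and any maps $t_r\in\mathcal T$, $r\ne r_0$, there is an isotonic objective of this type with these maps and with $f(r_0)=x_0$.*

*Proof.* Let $M$ be the disjoint union of $X$ and the set of words over the alphabet $\mathcal T$. Order the words by length and then lexicographically, and place them above $X$. For words $w,w'$, $x\in X$, and $y\in M$, let $w\oplus w'$ be the concatenation, let $x\oplus w$ be the result of applying $w$ to $x$, and let $y\oplus x=x$.

Both bracketings of a triple product apply the trailing words to the last factor from $X$, or concatenate all three factors if none lies in $X$. Hence $\oplus$ is associative, and the empty word is left-neutral. Right multiplication by a word preserves both parts of $M$ and their orders, and right multiplication by an element of $X$ is constant. Thus the objective with $f(r_0)=x_0$ and $f(r)=t_r$ for $r\ne r_0$ is isotonic. ∎

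**Definition 5.** Let $x\in X$ and $a,b\in\mathcal T$ satisfy $xab=x$. The triple $(x,a,b)$ is

- a *forward trap* if $xbu>x$ for all $u\in\langle a,b\rangle$;
- a *backward trap* if $xu\,bb\,(ab)^k>x$ for all $u\in\langle a,b\rangle$ and $k\in\mathbb N$.

A type that contains no trap of either kind is *trap-free*.

In both cases, alternating $a$ and $b$ maintains the value $x$, while a surplus $b$ worsens it. In a forward trap, nothing done afterwards can undo the loss. In a backward trap, nothing done beforehand can prevent it. Since $\mathcal T$ is finite, both conditions can be checked by enumeration.

Taking $u=(ab)^k$ and $u=a$, respectively, shows that every trap satisfies

$$xb(ab)^k>x\quad\text{for all }k\in\mathbb N,\qquad\text{and}\qquad xa<x. \tag{1}$$

The second inequality holds because $xa\ge x$ would give $x=xab\ge xb>x$. Thus types in which no map decreases a value are trap-free. So are commutative types, where $xba=xaabb=x$. The next example is less immediate.

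**Example 6.** Let $X=\{0,\dots,B\}$ with $B\ge2$. Let $\mathcal T$ be generated by the maps $\mathsf{dn}$ and $\mathsf{up}$ that fix $0$ and send $x>0$ to $x-1$ and $\min\{x+1,B\}$, respectively. This describes a stock with capacity $B$ that cannot recover once it is exhausted. If the stock is maximized, so that the order is reversed, then $(1,\mathsf{up},\mathsf{dn})$ is a forward trap.

If the stock is minimized, the type is trap-free. Suppose that $(x,a,b)$ is a trap, and write $a$ and $b$ as words in the generators. If one of these words contains more letters $\mathsf{dn}$ than $\mathsf{up}$, then its $B$th power is constantly $0$, which violates both trap conditions. By (1), we have $x\ne0$, and hence $0<xa<x$. Since $a$ has no surplus of letters $\mathsf{dn}$, the stock must reach $B$ while $a$ is applied to $x$. At that moment, all larger initial values have reached $B$ as well. Hence $xba=xa$ and $xbab=x$, contradicting (1).

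In contrast, $\mathsf{dn}\,\mathsf{up}\,\mathsf{dn}=\mathsf{dn}$ and $\mathsf{dn}$ does not generate a group. Deciding whether a given element of a power of $\mathcal T$ is a product of other given elements is therefore PSPACE-complete [12, Theorem 1.4].

**Example 7.** Take the trap-free type of Example 6 with $B=3$. The graph has an arc from $s$ to a node with loops $r_1,\dots,r_k$, and a final arc from there to $v$. All times are zero. For each $j\in[k]$, we use an objective with initial value $2$. In it, $r_j$ acts as $\mathsf{dn}$, the loops $r_i$ with $i<j$ and the final arc act as $\mathsf{up}$, and the other loops act as the identity.

Let $Z_1=r_1$, and obtain the Zimin word $Z_j$ from $Z_{j-1}$ by inserting $r_j$ before, between, and after its letters. The $s$-$v$-path following $Z_k$ has $2^k+1$ arcs. Each objective sees a power of $\mathsf{dn}\,\mathsf{up}$ and ends at $2$.

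Now delete any nonempty set of loop traversals, and let $j$ be the smallest index affected. The objective for $j$ loses some letters $\mathsf{dn}$ but no letter $\mathsf{up}$, so it ends at $3$. Thus no deletion gives a weakly dominating path. Nevertheless, the short path following $r_kr_kr_{k-1}r_{k-1}\cdots r_1r_1$ has value $0$ in every objective.

We also consider the *decision problem* for a fixed type. Given an instance in which objectives $2,\dots,p$ have this type, a node $v\ne s$, and an upper bound for each objective, it asks whether some $s$-$v$-path meets all bounds. An objective is encoded by the maps $t_r$ and the values of the arcs leaving $s$.

## 3 Types with a Trap

In this section, all start and traversal times are zero. We consider graphs in which $s$ is incident only to one outgoing *initial* arc and $v$ only to one ingoing *final* arc. There are $k$ bits, and every other arc sets, resets, or ignores each bit. An $s$-$v$-path is *consistent* if the operations on each bit form a sequence $(\text{set},\text{reset})^l$ with $l\in\mathbb N$.

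**Proposition 8.** *If $(x,a,b)$ is a trap of $(X,\mathcal T)$, then there are $2k$ objectives of this type with the following property. A consistent path has value $x$ in all of them, and every other $s$-$v$-path has a value greater than $x$ in at least one.*

*Proof.* For each bit, we define two objectives by Lemma 4. Arcs that ignore the bit act as the identity.

| | initial value | set | reset | final arc |
|---|---|---|---|---|
| first objective | $x$ | $a$ | $b$ | $ab$ |
| second objective | $xa$ | $b$ | $a$ | $b$ |

Record the operations on the bit as a word $w$, writing $a$ for set and $b$ for reset. Let $w'=bwa$, and let $\overline{w'}$ arise from $w'$ by exchanging the two letters. Since $xab=x$, the two objective values are $x\,aw'b$ and $x\,\overline{w'}$.

If $w$ is a power of $ab$, both values equal $x$. Otherwise, $w'$ has two equal adjacent letters. Choose the first such pair for a forward trap and the last such pair for a backward trap. Consider the word $aw'b$ if the pair is $bb$, and the word $\overline{w'}$ if it is $aa$. This word has the form $(ab)^l\,b\,u$ in the forward case and $u\,bb\,(ab)^l$ in the backward case. Hence it maps $x$ to a greater value. ∎

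**Theorem 9.** *Let $(X,\mathcal T)$ contain a trap. For every $k\ge1$, there is an instance with four nodes, $k+3$ arcs, and $p=2k+1$ objectives, all but the first of this type, in which some nondominated image is attained only by a path of length $2^k+2$. Moreover, the decision problem for this type is PSPACE-complete.*

*Proof.* Let the initial arc lead to a node with loops $r_1,\dots,r_k$, where $r_i$ sets bit $i$ and resets bits $1,\dots,i-1$. From this node, an arc that resets all bits leads to the start of the final arc.

Read the bits as a binary number, initially $0$. On a consistent path, the only possible loop is the one that increments this number, and the node can be left only at $2^k-1$. So there is exactly one consistent path, and it has length $2^k+2$. By Proposition 8, no other path weakly dominates it.

The decision problem is in PSPACE by Savitch's theorem, since a path can be guessed arc by arc while storing only its end node and image. For hardness, we reduce from the problem of deciding whether given deterministic finite automata accept a common word [7].

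Use one bit for each state of each automaton. After the initial arc, one arc sets all initial states and leads to a hub. For each input letter, a chain of stages leads from the hub back to the hub, with one stage per automaton. For each state of that automaton, the stage offers a two-arc route that resets the state and then sets its successor under the letter. One more chain leads from the hub to the final arc. Its stage for an automaton offers, for each accepting state, an arc resetting that state.

A consistent path can only reset the current state of an automaton. Thus it exists if and only if the automata accept a common word. Proposition 8 completes the reduction. ∎

**Remark 10.** For the natural type of a finite isotonic structure $(M,\le,\oplus,\overline0)$, the construction works within that structure. By (1), neither $a$ nor $b$ is the identity, so both are given by elements of $M$. Arcs that ignore a bit receive the value $\overline0$, which is absorbed by the following factor.

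## 4 Trap-Free Types

Throughout this section, objectives $2,\dots,p$ have trap-free types with at most $\kappa$ values. The types may differ. Each has at most $\theta:=\kappa^\kappa$ maps, and all constants depend only on $\kappa$.

Consider a path from $s$ with a decomposition

$$P=(Q_0,C_1,Q_1,\dots,C_N,Q_N), \tag{2}$$

where $|Q_0|\ge1$ and the $C_i$ are zero-duration cycles. For $\mu\in\mathbb N^N$, let $P(\mu)$ traverse each $C_i$ exactly $\mu_i$ times. This is a temporal path with the same end node. It uses only arcs of $P$, so it arrives no later. We may therefore disregard the first objective.

For any other objective, let $c_i$ and $d_i$ be the products of the maps $t_r$ along $C_i$ and $Q_i$. For an interval $I\subseteq[N]$ of *positions*, define

$$t_I(\mu):=\prod_{i\in I}c_i^{\mu_i}d_i,\qquad t_I:=t_I(1,\dots,1),$$

with the factors in increasing order of $i$. Then $f(P(\mu))=f(Q_0)\,t_{[N]}(\mu)$. Our aim is to find a vector $\mu$ with many zeros such that $t_{[N]}(\mu)\preceq t_{[N]}$ in every objective.

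For an order-preserving map $c$, every sequence $x,xc,xc^2,\dots$ is nondecreasing or nonincreasing. Hence $c^\kappa=c^{\kappa+1}$, and entries of $\mu$ above $\kappa$ can always be replaced by $\kappa$.

A position with $\mu_i\ne1$ is a *change*. For $U\subseteq[N]$, a *$U$-vector* is a vector $\mu$ whose changes all lie in $U$. The set of *outcomes* of an interval $I$ is

$$\mathrm{Out}_U(I):=\{t_I(\mu):\mu\text{ is a }U\text{-vector}\}.$$

Section 4.1 shows that a suitable outcome in one place can compensate for arbitrary changes around it. Section 4.2 shows that this compensation can be secured by fixing few entries of $\mu$. Section 4.3 makes these choices compatible across the objectives.

### 4.1 Compensating for Changes

Fix an objective, a set $U$, and a map $e\in\mathcal T$ with $ee=e$. Let $\mathcal J$ be a nonempty family of intervals with $t_J=e$ for all $J\in\mathcal J$, and put

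$$W:=\bigcup_{J\in\mathcal J}\mathrm{Out}_U(J),\qquad Y:=\{xe:x\in X\}.$$

Let $S$ be the semigroup generated by the maps $ege$ with $g\in W$. It acts on $Y$ and contains $e$, which is the identity on $Y$.

Choose $J\in\mathcal J$, a position $i\in J\cap U$, and a $U$-vector $\mu$. We write $J_{<i}$ for the positions of $J$ before $i$, and use similar notation for the other comparisons. Varying only the entry at $i$ gives the maps

$$h_k:=\alpha c^k\delta\in S\quad(k\in\mathbb N),\qquad\text{where }\alpha:=e\,t_{J_{<i}}(\mu),\quad c:=c_i,\quad\delta:=d_i\,t_{J_{>i}}(\mu)\,e.$$

We call such a choice a *pivot at* $y\in Y$ if $yh_1=y$ and $yh_k>y$ for some $k$.

**Lemma 11.** *Suppose that there is a pivot at $y$, and let $Y^+:=\{y'\in Y:y'>y\}$.*

1. *If every map in $S$ sends $Y^+$ into itself, then there is a forward trap.*
2. *If $h_1$ sends $Y^+$ into itself and $y\pi\ge y$ for all $\pi\in S$, then there is a backward trap.*

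*Proof.* For $u\in\langle c,\delta\alpha\rangle$, the map $\alpha u\delta$ is a product of maps $h_k$ and thus lies in $S$. We distinguish two cases.

**Case 1:** $yh_0>y$. Put $x:=y\alpha$, $a:=c$, and $b:=\delta\alpha$. Then $xab=yh_1\alpha=x$ and $x\,c\delta=y$. For $u\in\langle a,b\rangle$ and $l\in\mathbb N$, we have

$$(xbu)\,c\delta=yh_0\,(\alpha uc\delta),\qquad \bigl(xubb(ab)^l\bigr)\,c\delta=y\,(\alpha u\delta)\,h_0h_1^{\,l+1}.$$

The first value exceeds $y$ under the hypothesis of part 1, and the second does so under the hypothesis of part 2. Since $c\delta$ preserves the order and sends $x$ to $y$, we obtain $xbu>x$ and $xubb(ab)^l>x$, respectively.

**Case 2:** $yh_0\le y$. Let $k\ge2$ be minimal with $yh_k>y$. The sequence $yh_0,yh_1,\dots$ is monotone, and here it must be nondecreasing. So $yh_{k-1}=y$, and $yh_{k'}>y$ for all $k'\ge k$. Put $a:=\delta\alpha$, $b:=c^{k-1}$, and $x:=y\alpha b$. Then $x\delta=y$ and $xab=x$. For $u\in\langle a,b\rangle$ and $l\in\mathbb N$, we can write

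$$(xbu)\,\delta=yh_{k'}\pi,\qquad\bigl(xubb(ab)^l\bigr)\,\delta=y\pi'h_{k''}h_{k-1}^{\,l}$$

with $\pi,\pi'\in S$ and $k',k''\ge2k-2\ge k$. The first value exceeds $y$ under the hypothesis of part 1.

Under the hypothesis of part 2, each $y'\in Y^+$ satisfies $y'h_1>y$ and $y'h_k\ge yh_k>y$. As $y'h_{k-1}$ lies between $y'h_1$ and $y'h_k$, the map $h_{k-1}$ also sends $Y^+$ into itself. So the second value exceeds $y$. We conclude as in Case 1, using $x\delta=y$. ∎

The next proposition is the only place where we use the absence of traps.

**Proposition 12.** *There are $g_1,\dots,g_{\kappa^2}\in W$ such that the map $z:=eg_1eg_2\cdots eg_{\kappa^2}e$ satisfies*

$$e\,g\,z\,g'\,e\preceq e\qquad\text{for all }g,g'\in W.$$

*Proof.* For $y\in Y$, let $\operatorname{low}(y):=\min\{y\pi:\pi\in S\}$. This function preserves the order. It satisfies $\operatorname{low}(y)\le y$ and $\operatorname{low}(y\pi)\ge\operatorname{low}(y)$ for $\pi\in S$, and hence $\operatorname{low}(\operatorname{low}(y))=\operatorname{low}(y)$. We claim that, for all $y\in Y$ and $\pi\in S$,

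- **(A)** $\operatorname{low}(y\pi)=\operatorname{low}(y)$, and
- **(B)** $y\pi=y$ if $\operatorname{low}(y)=y$.

It suffices to consider a generator $\pi=ege$ with $g\in\mathrm{Out}_U(J)$. Renumber the positions of $J$ as $1,\dots,|J|$.

*Proof of (A).* Suppose that $\operatorname{low}(y\pi)>\operatorname{low}(y)$. The set $Y^+:=\{y'\in Y:\operatorname{low}(y')>\operatorname{low}(y)\}$ is upward closed in $Y$ and closed under $S$. Replace $y$ by the largest element of $Y\setminus Y^+$. Then $Y^+$ consists of the elements of $Y$ above $y$, and we still have $y\pi>y$.

For $0\le i\le|J|$, let $x_i$ be the maximum of $y\,t_{J_{\le i}}(\mu)$ over all $U$-vectors. The value $x_i\,t_{J_{>i}}\,e$ is always at least $y$. It equals $y$ for $i=0$ and exceeds $y$ for $i=|J|$. Take the first $i$ for which it exceeds $y$.

As all maps preserve the order, $x_i=x_{i-1}c_i^kd_i$ for some entry $k$ allowed at position $i$. By the choice of $i$, we have $k\ne1$, so $i\in U$. Choose the entries before $i$ so that $x_{i-1}$ is attained, and let the entries after $i$ be $1$. This is a pivot at $y$. Lemma 11(1) gives a forward trap, a contradiction.

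*Proof of (B).* Suppose that $\operatorname{low}(y)=y$ and $y\pi\ne y$. Then $y\pi>y$. For $0\le i\le|J|$ and $x\in X$, let $\varphi_i(x)$ be the maximum of $x\,t_{J_{>i}}(\mu)\,e$ over all $U$-vectors. Put $y_i:=y\,t_{J_{\le i}}$.

We have $\varphi_0(y_0)>y=\varphi_{|J|}(y_{|J|})$, so some $i$ satisfies $\varphi_{i-1}(y_{i-1})>y\ge\varphi_i(y_i)$. Hence $\varphi_i(y_{i-1}c_i^kd_i)>y$ for some allowed entry $k$. Again $k\ne1$ and $i\in U$.

Let $x^*$ be the smallest element of $X$ with $\varphi_i(x^*)>y$. Choose the entries of $\mu$ after $i$ so that $\varphi_i(x^*)$ is attained, and let the entries before $i$ be $1$. By the minimality of $x^*$,

$$x\,t_{J_{>i}}(\mu)\,e>y\iff\varphi_i(x)>y\qquad(x\in X).$$

Thus $yh_k>y$ and $yh_1\le y$. The latter is an equality because $\operatorname{low}(y)=y$, so we have a pivot. Moreover, every $y'\in Y$ with $y'>y$ satisfies $\varphi_i(y't_{J_{\le i}})\ge y't_Je=y'>y$, and therefore $y'h_1>y$. Lemma 11(2) gives a backward trap, a contradiction.

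*Construction of $z$.* Each $y\in Y$ is sent to $\operatorname{low}(y)$ by a product of at most $\kappa$ generators, since a shortest such product repeats no intermediate value. Process the elements $y\in Y$ in turn. If $\pi$ is the product built so far, append at most $\kappa$ generators that send $y\pi$ to $\operatorname{low}(y\pi)=\operatorname{low}(y)$. By (B), the images of the elements processed earlier do not move.

After padding with factors $e$, we obtain a map $z$ of the required form with $yz=\operatorname{low}(y)$ for all $y\in Y$. For $x\in X$ and $y:=xe$, claims (A) and (B) give

$$x\,egzg'e=\operatorname{low}(y\,ege)\,eg'e=\operatorname{low}(y)\le xe.\qquad∎$$

### 4.2 Small Certificates

Let $N=2^\nu$ with $\nu\ge1$. The *dyadic* intervals are those obtained from $[N]$ by repeated halving. Put

$$\beta:=4p(\nu+1)\theta^2,\qquad\Lambda:=2\nu\beta.$$

We call $U$ *economical* if, in every objective, every outcome of every dyadic interval is attained by a $U$-vector with at most $\beta$ changes. Each interval is a disjoint union of at most $2\nu$ dyadic intervals. So if $U$ is economical, every outcome of every interval is attained with at most $\Lambda$ changes.

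The standard argument of cutting a small distance layer shows that an outcome needing many changes is cheap to eliminate.

**Lemma 13.** *If $g\in\mathrm{Out}_U(I)$ is not attained by any $U$-vector with at most $\beta$ changes, then there is a set $Z\subseteq I\cap U$ with $|Z|\le\theta|I|/\beta$ and $g\notin\mathrm{Out}_{U\setminus Z}(I)$.*

*Proof.* For $t\in\mathcal T$, let $D_i(t)$ be the minimum number of changes of a $U$-vector with $t_{I_{\le i}}(\mu)=t$, or $\infty$ if there is no such vector. For $0\le k<\beta$, let $Z_k$ consist of the positions $i\in I\cap U$ such that $D_{i-1}(t)=k$ for some $t$. Each position lies in at most $\theta$ of these sets, so some $Z_k$ has size at most $\theta|I|/\beta$.

Let $\mu$ be a $U$-vector attaining $g$. The numbers $D_i(t_{I_{\le i}}(\mu))$ start at $0$ for the empty prefix and end above $\beta$. They increase only at changes of $\mu$, and then by at most one. So they pass from $k$ to $k+1$ at some change, and this change lies in $Z_k$. ∎

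To find intervals to which Proposition 12 applies, we use Simon's theorem [11]. It states that every nonempty sequence of elements of a monoid of size at most $\theta$ is the leaf sequence of an ordered rooted tree of height at most $H:=9\theta$ with two properties:

- Every inner node has at least two children.
- If a node has at least three children, then the products of the leaves below the individual children are all equal to one idempotent $e=ee$.

For each objective, fix such a tree for $c_1d_1,\dots,c_Nd_N$, and identify its nodes with intervals of positions. The following notions refer to one objective and its tree.

A *segment* is either a leaf or a union of at least two consecutive children of a node. In the second case, these children are its *parts*, and a *run* is a union of one or more consecutive parts. Every run is itself a segment.

For a non-leaf segment $I$, let $W_U(I)$ be the set of all outcomes of all its runs. If its parts are children of a node of height $h$, its *rank* is $\theta h+|W_U(I)|$. Leaves have rank $0$. Ranks are at most $\rho:=\theta(H+1)$ and do not increase when $U$ shrinks.

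A run $J$ of $I$ is *full* if every element of $W_U(I)$ is an outcome of a run of $I$ contained in $J$. No run has larger rank than $I$. Single parts and non-full runs have strictly smaller rank.

The *interior* of $I$ is obtained by removing its first part $I^-$ and its last part $I^+$. Scan the parts of the interior from left to right, and cut off a *block* whenever the current run becomes full. This is a variant of the arch factorization of words [6]. We need the following two facts.

- **(F1)** A union of $k$ blocks is a disjoint union of at most $2k$ segments of smaller rank than $I$. If $I$ has fewer than $k$ blocks, the same holds for its interior.
- **(F2)** Removing one position from a segment leaves a disjoint union of at most $2H$ segments of no larger rank.

For (F1), note that a block without its last part is empty or a non-full run, and so is the remainder after the last block. For (F2), take the runs to the left and right of the part containing the position, and continue inside that part.

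If $I$ has a block, then it has at least three parts. All its runs $J$ then have the same idempotent value $t_J=e$. Let $z_I$ be the map given by Proposition 12 for the family of these runs. A *window* of $I$ is a union of $q:=2\kappa^2+1$ consecutive blocks.

**Lemma 14.** *Let $J$ be a window of $I$. Then $z_I\in\mathrm{Out}_U(J)$. Moreover, every $U$-vector with $t_{I^-}(\mu)\preceq t_{I^-}$, $t_J(\mu)\preceq z_I$, and $t_{I^+}(\mu)\preceq t_{I^+}$ satisfies $t_I(\mu)\preceq t_I$.*

*Proof.* Write $z_I=eg_1e\cdots eg_{\kappa^2}e$. For each $l\in[\kappa^2]$, realize $g_l$ on a run inside block $2l$ of the window. Let all other entries be $1$. The resulting outcome is $z_I$.

For the second statement, the portions of the interior before and after $J$ are runs or empty. Hence $t_I(\mu)\preceq e\,g\,z_I\,g'\,e$ for some $g,g'\in W_U(I)$, where we take $e$ for an empty portion. Proposition 12 gives $t_I(\mu)\preceq e=t_I$. ∎

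For an interval $J$ and $g\in\mathcal T$, a *certificate for $(J,g)$* assigns entries from $\{0,\dots,\kappa\}$ to some positions of $J\cap U$, such that **every** $U$-vector with these entries satisfies $t_J(\mu)\preceq g$. Its *size* is the number of assigned positions. Certificates for consecutive intervals combine into a certificate for their union and the product of their maps. Put

$$A:=\Lambda+2q+2H\Lambda+2,\qquad\sigma:=A^\rho.$$

**Lemma 15.** *Let $U$ be economical and let $I$ be a segment. Then $(I,t_I)$ has a certificate of size at most $\sigma$. So does $(J,z_I)$ for every window $J$ of $I$.*

*Proof.* We prove both statements with the bound $A^k$, by induction on the rank $k$ of $I$. For a leaf, assign the entry $1$ if the position lies in $U$, and nothing otherwise. If $I$ is not a leaf and has fewer than $q$ blocks, then it has no window. By (F1), it is a disjoint union of at most $2q+2$ segments of smaller rank, and we combine their certificates.

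Otherwise, let $J$ be any window. By Lemma 14 and since $U$ is economical, some $U$-vector attains $z_I$ on $J$ with at most $\Lambda$ changes. Assign these changes. By (F1) and (F2), the rest of $J$ is a disjoint union of at most $2q+2H\Lambda$ segments $I'$ of rank less than $k$. Adding certificates for all pairs $(I',t_{I'})$ gives a certificate for $(J,z_I)$.

By Lemma 14, adding certificates for $(I^-,t_{I^-})$ and $(I^+,t_{I^+})$ then gives one for $(I,t_I)$. Its size is at most $\Lambda+(2q+2H\Lambda+2)A^{k-1}\le A^k$. ∎

### 4.3 Shortening a Path in All Objectives

Certificates of different objectives may assign different entries to the same position. We choose $U$ so that each certificate we need has many disjoint alternatives.

We then apply Haxell's theorem [5]: if a graph has maximum degree at most $\Delta\ge1$ and its vertices are partitioned into classes of size at least $2\Delta$, then it has an independent set containing one vertex from each class.

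**Proposition 16.** *There is a constant $c'$ such that, for every $p$, some $N\le c'p^{c'}$ has the following property. For every decomposition (2) with $N$ cycles, there is a vector $\mu\in\{0,\dots,\kappa\}^N$ such that $P(\mu)$ weakly dominates $P$ and*

$$|\{i:\mu_i=0\}|>2\kappa\,|\{i:\mu_i>1\}|.$$

*Proof.* Let $N=2^\nu$, with $\nu$ to be chosen at the end, and put $T:=2p\sigma$.

*Choosing $U$.* Start with $U=[N]$ and *activate* the root of each objective's tree. Whenever a non-leaf segment is activated, its first and last parts are activated as well. Apply the following rules as long as possible, computing ranks and blocks with respect to the current set $U$.

1. If an activated leaf lies in $U$, remove it from $U$.
2. If an activated non-leaf segment has fewer than $qT$ blocks and has not yet been split, *split* it. That is, use (F1) to partition its interior into at most $2qT$ segments of smaller rank, and activate them.
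3. If $U$ is not economical, apply Lemma 13 to a violating outcome of a dyadic interval, and remove $Z$ from $U$.

The activated segments of one objective form a tree in which each segment has at most $2qT+2$ successors. The rank at the time of activation strictly decreases along every branch. So the total number of activated segments is at most

$$E:=p\,(2qT+3)^\rho.$$

Outcome sets only shrink, so rule 3 is applied at most $\theta$ times per objective and dyadic interval. The dyadic intervals have total length $(\nu+1)N$. Hence rule 3 removes at most $p\theta^2(\nu+1)N/\beta=N/4$ positions. The process therefore ends with an economical set $U$ of size at least $3N/4-E$.

*Choosing $\mu$.* Call an activated segment *open* if it is neither a leaf nor split. In the tree of activated segments, the successors of a segment are disjoint subsets of it, and the successors of an open segment avoid its interior. So the open segments of one objective have pairwise disjoint interiors.

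Each open segment $I$ has at least $qT$ blocks and thus $T$ disjoint windows $J$. For each of them, take a certificate for $(J,z_I)$ of size at most $\sigma$ from Lemma 15.

Form a graph with one vertex for each of these windows, over all objectives, and one class for each open segment. Join two vertices if their certificates assign an entry to a common position. Each position is used by at most one certificate per objective, so all degrees are at most $p\sigma$. Since $T=2p\sigma$, Haxell's theorem selects pairwise disjoint certificates, one for each open segment.

Let $\mu$ agree with the selected certificates, be $0$ on the rest of $U$, and be $1$ outside $U$. We claim that $t_I(\mu)\preceq t_I$ for every activated segment $I$, and argue from the successors of $I$ to $I$ itself. An activated leaf lies outside $U$. A split segment is the disjoint union of its successors. For an open segment, the claim follows from Lemma 14. Applied to the roots, the claim shows that $P(\mu)$ weakly dominates $P$.

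*Choosing $N$.* The selected certificates use at most $E\sigma$ positions. So at most $E\sigma$ entries of $\mu$ exceed $1$, and at least $3N/4-E-E\sigma$ entries are $0$. It suffices to have

$$3N/4>(2\kappa+2)E\sigma.$$

We have $\Lambda=O(p\nu^2)$, $\sigma=O(\Lambda^\rho)$, and $E=O(p(p\sigma)^\rho)$. Hence the right-hand side is at most $(p\nu)^{C}$ times a constant, for some constant $C$. Since $\nu^C=O(\sqrt N)$, the inequality holds once $\sqrt N$ exceeds a sufficiently large constant times $p^C$. We take the smallest such power of two. ∎

To turn this into a saving of arcs, we need cycles of comparable lengths.

**Lemma 17.** *Every path with more than $23mN$ arcs has a decomposition (2) in which, for some $\ell\ge1$, all $N$ cycles satisfy $\ell\le|C_i|<2\ell$.*

*Proof.* Number the arcs after the first by $1,\dots,L$, where $L\ge23mN$. The *gap* of an index is its distance to the next index carrying the same arc, if there is one. The subpath from one occurrence of an arc to just before its next occurrence is a zero-duration cycle, and its length is the gap.

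At most $m$ indices have no gap. The gaps belonging to any one arc sum to less than $L$, so at most $L/4$ indices in total have a gap of at least $4m$. Thus at least $3L/4-m\ge16mN$ indices have a gap below $4m$.

The powers of two below $4m$ sum to less than $8m$. So for one such power $\ell$, at least $2\ell N$ indices have a gap in $[\ell,2\ell)$. Taking every $2\ell$th of these indices gives $N$ non-overlapping cycles. ∎

We can now prove the main theorem.

**Theorem 18.** *For every $\kappa$, there is a constant $c$ with the following property. If objectives $2,\dots,p$ have trap-free types with at most $\kappa$ values, then every $s$-$v$-path is weakly dominated by an $s$-$v$-path of length at most $K:=c\,m\,p^c$. In particular, Algorithm 1 of [8] with this value of $K$ solves the SSMTSPP.*

*Proof.* Take $N$ from Proposition 16, and let $P$ have more than $23mN$ arcs. Decompose $P$ by Lemma 17, and let $\mu$ be the vector from Proposition 16. Every zero entry saves at least $\ell$ arcs, and every entry above $1$ adds fewer than $2\kappa\ell$ arcs. Hence $P(\mu)$ is shorter than $P$ and weakly dominates it. Repeating this step gives a weakly dominating path of length at most $23mN\le23c'mp^{c'}$. ∎

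For a fixed trap-free type, such a path is a witness of polynomial size for the decision problem. Together with Theorem 9, this gives the dichotomy.

**Corollary 19.** *Fix a type, and consider the instances in which objectives $2,\dots,p$ have this type.*

1. *If the type is trap-free, then $m\cdot p^{O(1)}$ iterations of Algorithm 1 of [8] suffice to find all nondominated images, and the decision problem is in NP.*
2. *Otherwise, $2^{\Omega(p)}$ iterations are necessary on some instances with $O(p)$ arcs, and the decision problem is PSPACE-complete.*

By Remark 10, the same dichotomy holds when a finite isotonic structure $(M,\le,\oplus,\overline0)$ is fixed and objectives $2,\dots,p$ differ only in their arc values.

## 5 Conclusion

For isotonic objectives of a fixed finite type, exponentially long efficient paths have only two sources: a deviation from an alternating pattern that cannot be undone, and one that cannot be prevented. If neither is present, the product bound on the number of iterations can be replaced by a bound that is linear in the number of arcs and polynomial in the number of objectives.

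The exponent in our proof grows quickly with $\kappa$, and we do not know whether it must depend on $\kappa$ at all. A second question is whether there is a similar criterion for finite-valued objectives that are not isotonic. Our proof of Proposition 12 relies on order-preserving maps of a totally ordered set, so that case requires a different argument.
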